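# The Simplest Case of ICA with a Vector Source: Components That Local Minima Cannot Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize the mutual information between two complementary spaces of linear forms in a random vector with a density, finite covariance and finite entropy. At every local minimum, an independent component with a one-sided log-convex density, for instance an exponential one, lies in one of the two spaces. The remaining coordinates may have any joint law. The same holds for a uniform component if the remaining coordinates have a positive or a log-concave density. An independent Gaussian subspace is separated from the remaining coordinates if these are conditionally non-Gaussian. Consequently the two-block problem has no spurious local minimum for any number of independent Gaussian, exponential and uniform sources. The Gaussian statement fails for three blocks. Moreover, every source with finite Fisher information and a finite nonzero third cumulant is cut at a local minimum, for a suitable independent vector of two further coordinates.

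**AMS 2000 Subject Classifications.** Primary 62B10; Secondary 62H25, 94A17.

**Keywords and phrases.** Independent Component Analysis, mutual information, local minimum, log-convex density, minimum mean square error.

## 1. Introduction

Independent Component Analysis (ICA) looks for linear coordinates of least mutual information [6]. The search is usually local, so one needs to know what a local minimum can be. Deflation by kurtosis has no false solutions when the source kurtoses are nonzero [8]. For entropy and mutual information, multimodal sources do produce false solutions [15, 17]. Positive results are scarce. Two nearly Gaussian sources are studied in [4]. Kien [13] treats one non-Gaussian variable $X$ and one independent Gaussian variable $N$, and finds that $(X,N)$ is the only local solution.

In this paper we ask what remains of that theorem when $X$ is a *vector* with dependent coordinates. We split the linear forms of the data into two blocks, as in multidimensional ICA [5]. There will now be many local minima, since $X$ can have its own. The question is therefore whether a local minimum can *cut* the independent component, so that it belongs to neither block.

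For a Gaussian component it cannot, under a non-Gaussianity condition on $X$. The Gaussian law is not alone in this. An exponential component is never cut, and neither is any component with a one-sided log-convex density. Under a condition on the density of $X$, the same is true of a uniform component. Thus repeated splitting, at *arbitrary* local minima, recovers these components exactly. We also construct examples showing that the number of blocks and the law of the component both matter.

The closest work on dependent coordinates concerns non-Gaussian component analysis [2]. Vempala and Xiao [16] use local optima of directional moments. Goyal and Shetty [9] use the entropy of one whitened projection, and obtain a polynomial algorithm under tail and moment conditions. Our results concern the exact mutual information, without whitening, and give no sample or time bounds. The Gaussian part rests on the identities of [10] and is a form of Costa's concavity [7]. The non-Gaussian part rests on a concavity of $x\mapsto H(S+xR)$ that we have not found in the literature.

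Section 2 states the problem and the results. Section 3 contains five lemmas, Section 4 the proofs of the theorems, and Section 5 a discussion.

## 2. Information and the Splitting Problem

**Information.** We write $H$ for differential entropy, $H_0$ for discrete entropy and $I$ for mutual information. If $S$ has density $f$ and $\sqrt f$ is absolutely continuous, its Fisher information is $\mathcal F(S)=4\int((\sqrt f)')^2$. Otherwise $\mathcal F(S)=\infty$.

A random vector is *admissible* if it has a density, finite covariance and finite entropy. Linearly independent forms in an admissible vector are again admissible. Below, $Y$ is admissible and $T,T_n$ are square integrable and independent of $Y$.

**(E1)** If $T_n\to T$ in $L^2$, then $H(Y+T_n)\to H(Y+T)$.

**(E2)** If $T$ is not constant, then $H(Y+T)>H(Y)$.

Both follow from $H(Y+T)-H(Y)=I(T,Y+T)$. For (E1), use the weak lower semicontinuity of mutual information and of relative entropy with respect to a Gaussian law. For (E2), note that distinct translates of $Y$ have distinct laws.

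**Splitting Problem.** Let $Z\in\mathbb R^d$ be admissible, $d\ge2$, and let $\mathcal L$ be the space of linear forms in $Z$. A *splitting* is a pair $(U,V)$ of nonzero subspaces with $U\oplus V=\mathcal L$. If $Y_U,Y_V$ are bases and $(Y_U,Y_V)=BZ$, then

$$I(U,V)=H(Y_U)+H(Y_V)-\log|\det B|-H(Z).\tag{1}$$

Local minima are taken with $\dim U$ fixed and need not be strict. They exist, because $I$ is lower semicontinuous and tends to infinity as the splitting degenerates. For $d=2$ this is the problem of [13].

A nonzero $S\in\mathcal L$ is a *component* if it is independent of a hyperplane $\mathcal C\subset\mathcal L$, its *complement*. We call $S$ *one-sided log-convex* if some affine image of $S$ has a density $f$ supported on $(0,\infty)$, with $\log f$ convex there. Such an $f$ is continuous and strictly decreasing on $(0,\infty)$. We call $S$ *self-decomposable* if for each $c\in(0,1)$ it has the law of $cS+T_c$, with $T_c$ independent of $S$. Gamma and Weibull laws of shape at most one, and Pareto laws, have both properties [3].

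A subspace $\mathcal X\subset\mathcal L$ is *conditionally non-Gaussian* if there are no subspace $W\subset\mathcal X$, possibly zero, and $R\in\mathcal X\setminus W$ such that $R$ given $W$ is Gaussian with a constant variance. In dimension one this just means non-Gaussian. The property passes to subspaces and holds for bounded vectors.

It also holds for $K+\Gamma$, where $K$ is bounded and not supported in an affine hyperplane, and $\Gamma$ is an independent nondegenerate Gaussian vector. To see this, take a basis $Y=K'+\Gamma'$ of $W+\mathbb RR$ with $\Gamma'$ standard and density $p$. Let $v$ be a unit direction along which $W$ is constant. If $R$ given $W$ were Gaussian, then $\partial_v\log p(y)=\mathbb E[v\cdot K'|Y=y]-v\cdot y$ would be affine on lines parallel to $v$. The bounded first term would be constant on them. Its derivative $\operatorname{Var}(v\cdot K'|Y=y)$ would then vanish, making $v\cdot K'$ constant.

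**Main Results.**

**Theorem 1.** *Let $Z$ be admissible and let $(U,V)$ be a local minimum of $I$.*

1. *Suppose $\mathcal L=\mathcal X\oplus\mathcal G$, where $\mathcal G$ is Gaussian and independent of $\mathcal X$, and $\mathcal X$ is conditionally non-Gaussian. Then*
$$U=(U\cap\mathcal X)\oplus(U\cap\mathcal G),\qquad V=(V\cap\mathcal X)\oplus(V\cap\mathcal G),$$
*and $U\cap\mathcal G$ is independent of $V\cap\mathcal G$.*
2. *Every one-sided log-convex component $S$ belongs to $U$ or to $V$. If $S$ is also self-decomposable, the other block is contained in its complement.*
3. *A uniform component belongs to $U$ or to $V$ if its complement has an everywhere positive density or a log-concave density.*

**Corollary 1.** *Split $\mathcal L$ at any local minimum. Split each resulting block at any local minimum of its own problem, and continue until $d$ lines remain. Every component covered by part 2 or 3 spans one of these lines. In the situation of part 1, some of the lines span $\mathcal X$ and the others span $\mathcal G$.*

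**Corollary 2.** *Let $\mathcal L$ be generated by $d$ independent admissible sources. Every local minimum has $I(U,V)=0$ in each of the following cases.*

1. *Each source is Gaussian or one-sided log-convex.*
2. *Each source is Gaussian, exponential or uniform.*
3. *Each source but one is either Gaussian, or one-sided log-convex and self-decomposable. The remaining source is arbitrary.*

**Theorem 2.**

1. *There are independent admissible $X_1,X_2,N$, with $N$ Gaussian and $(X_1,X_2)$ conditionally non-Gaussian, such that the mutual information of three linearly independent outputs has a local minimum at which every output involves both $N$ and $(X_1,X_2)$.*
2. *Let $S$ be admissible, with $\mathcal F(S)<\infty$, $\mathbb E|S|^3<\infty$ and nonzero third cumulant. There is an admissible $X\in\mathbb R^2$, independent of $S$, such that the splitting problem for $(X,S)$ has a local minimum with $S\notin U\cup V$.*

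## 3. Lemmas

The first lemma finds a two-parameter problem inside the splitting problem. Fix a component $S$ with complement $\mathcal C$, and a splitting $(U,V)$. Put $U_0=U\cap\mathcal C$ and $V_0=V\cap\mathcal C$. If $U\not\subset\mathcal C$, choose $R_1\in\mathcal C$ with $S+R_1\in U$, and set

$$U_x=U_0\oplus\mathbb R(S+xR_1),\qquad g_1(x)=H(S+xR_1|U_0).$$

If also $S\notin U$, then $R_1\notin U_0$, so $R_1$ and a basis of $U_0$ form an admissible vector. Define $R_2,V_y,g_2$ in the same way.

**Lemma 1.**

1. *If neither block lies in $\mathcal C$, there are real $a,b$ with $a+b=1$ such that, near $(x,y)=(1,1)$,*
$$I(U_x,V_y)=g_1(x)+g_2(y)-\log(ax+by)+\text{const}.\tag{2}$$
2. *If $U\subset\mathcal C$, then $I(U,V_y)=g_2(y)+\text{const}$.*

*Proof.* In the first case, $\mathcal C/(U_0\oplus V_0)$ is a line spanned by the class of $R_1-R_2$. In this quotient, write $R_1=a(R_1-R_2)$ and $R_2=-b(R_1-R_2)$. Then $a+b=1$, and the determinant in (1) is a constant multiple of $ax+by$. The chain rule for entropy gives (2). In the second case $U\oplus V_0=\mathcal C$, so the determinant does not depend on $y$. $\square$

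Next we compute the entropy of a sum by adding the mass of one summand from left to right.

**Lemma 2.** *Let $S$ be admissible with density $f$. Let $R$ be independent of $S$, with finite variance and atomless law $\mu$. For $x>0$,*

$$H(S+xR)=-1-\mathbb E\log\int_{r<R}f\big(S+x(R-r)\big)\,\mu(dr),\tag{3}$$

*and the logarithm is integrable.*

*Proof.* We may take $x=1$. Let $p$ be the density of $S+R$, and put $p_z(y)=\int_{r<z}f(y-r)\mu(dr)$. If $p(y)<\infty$, the map $z\mapsto p_z(y)$ rises continuously from $0$ to $p(y)$. It carries the measure $f(y-z)\mu(dz)$ to Lebesgue measure on $[0,p(y)]$. Hence

$$\int\log p_z(y)\,f(y-z)\,\mu(dz)=p(y)\log p(y)-p(y).$$

The same integral of $|\log p_z(y)|$ is at most $p(y)|\log p(y)|+p(y)$, which is integrable in $y$. Integrating gives $\mathbb E\log p_R(S+R)=-H(S+R)-1$. $\square$

**Lemma 3.** *Let $S$ and $(R,W)$ be admissible and independent, where $R$ is scalar and $W$ may be absent. Put $g(x)=H(S+xR|W)$ for $x>0$.*

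1. *If $S$ is one-sided log-convex, $g$ is strictly concave and strictly increasing.*
2. *If $S$ is uniform, $g$ is concave and strictly increasing. If $(R,W)$ has an everywhere positive density, $g$ is not affine near $1$. If $(R,W)$ has a log-concave density and $g$ is affine near $1$, then $g'(1)<1/2$.*

*Proof.* Since $g(x)\ge\log x+H(R|W)\to\infty$, concavity will imply strict increase. Translating $S$, or rescaling $S$ and $R$ together, changes $g$ by a constant. Let $\mu_w$ be the law of $R$ given $W=w$.

*Part 1.* Take $f$ log-convex on $(0,\infty)$. Fix $s>0$, and fix $z$ with $\mu_w((z-\delta,z))>0$ for all $\delta>0$. This holds for $\mu_w$-almost every $z$. Put

$$\Phi(x)=\int_{r<z}f\big(s+x(z-r)\big)\,\mu_w(dr).$$

Each integrand is log-convex in $x$. By Hölder's inequality, for $x_0<x_1$ and $0<\lambda<1$,

$$\Phi\big((1-\lambda)x_0+\lambda x_1\big)\le\Phi(x_0)^{1-\lambda}\Phi(x_1)^\lambda .$$

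Equality would require $f(s+x_1(z-r))/f(s+x_0(z-r))$ to be constant for $\mu_w$-almost all $r<z$. But this ratio is less than $1$ and tends to $1$ as $r\uparrow z$. So $\log\Phi$ is strictly convex. Apply (3) to $\mu_w$ and average over $w$.

*Part 2.* Take $S$ uniform on $[0,1]$. The function $\psi(u)=\mathbb E\log\mu_W((R-u,R))$ is nondecreasing, and (3) becomes

$$g(x)=-1+x\Psi(1/x),\qquad \Psi(v)=-\int_0^v\psi(u)\,du .$$

Since $\Psi$ is concave, so is $g$.

Suppose $g$ is affine near $1$. Then so is $\Psi$, and $\psi$ is constant on an interval $(v_0,v_1)$ containing $1$. Under either density assumption, $\mu_w$ is carried by an interval, of length $\ell_w\le\infty$, inside which its density is positive. The constancy of $\psi$ forces $\ell_W\le v_0<1$ almost surely. This excludes an everywhere positive density.

In the log-concave case, let $F_w$ be the distribution function of $\mu_w$. Given $W=w$, the density of $S+xR$ is $F_w(y/x)-F_w((y-1)/x)$. For $x$ near $1$ we have $x\ell_w<1$, so its entropy is

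$$x\int_0^1h_2(p)\,q_w(p)\,dp,\qquad h_2(p)=-p\log p-(1-p)\log(1-p),\quad q_w=(F_w^{-1})'.$$

The function $1/q_w$ is concave, since its derivative is $(\log F_w')'\circ F_w^{-1}$. Hence $q_w$ is convex, and $q_w(p)+q_w(1-p)$ is nonincreasing on $(0,1/2]$, where $h_2$ increases. Chebyshev's integral inequality gives

$$\int_0^1h_2q_w\le\int_0^1h_2\cdot\int_0^1q_w=\frac{\ell_w}{2}.$$

Therefore $g'(1)\le v_0/2<1/2$. $\square$

For a Gaussian component, the second derivative is given by estimation theory.

**Lemma 4.** *Let $N$ be a Gaussian component of variance one, and let $(U,V)$ be a local minimum. Then $M_1=\operatorname{Var}(N|U)$ and $M_2=\operatorname{Var}(N|V)$ are almost surely constant, and $M_1+M_2=1$.*

*Proof.* Let $(R,W)$ be independent of $N$, with $R$ of finite variance. By [10, Corollaries 1 and 2], the first two derivatives of $u\mapsto H(N+\sqrt uR|W)$ at $u>0$ are $\frac12\mathbb EM$ and $-\frac12\mathbb EM^2$, where $M=\operatorname{Var}(R|N+\sqrt uR,W)$. At $u=1$ this is also the conditional variance of $N$. Thus

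$$g_i'(1)=\mathbb EM_i,\qquad g_i''(1)=\mathbb EM_i-2\mathbb EM_i^2 .$$

If $U\subset\mathcal C$, then $M_1=1$, and Lemma 1 gives $\mathbb EM_2=g_2'(1)=0$. The case $V\subset\mathcal C$ is symmetric.

Otherwise, stationarity of (2) gives $\mathbb EM_1=a$ and $\mathbb EM_2=b$. Since $a+b=1$, the second derivative of (2) along $(x,y)=(1+\tau,1-\tau)$ is

$$1-2\mathbb EM_1^2-2\mathbb EM_2^2+(a-b)^2=-2\operatorname{Var}M_1-2\operatorname{Var}M_2 .$$

It must be nonnegative, so both variances vanish. $\square$

The last lemma is needed only for Theorem 2. Its first part is a case of the classical weak-signal expansion [12].

**Lemma 5.** *Let $S$ be centered and admissible, with $\mathcal F(S)<\infty$ and $\mathbb E|S|^3<\infty$. Let $\Theta$ be uniform on $[0,1]$ and let $A$ have density $p(y)=2e^{2y}(1+e^y)^{-3}$, both independent of $S$. As $t\to0$,*

1. $H(S+t\Theta)-H(S)=\mathcal F(S)\,t^2/24+o(t^2)$;
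2. $\eta(t):=H(A+tS)-H(A)=\frac14\mathbb ES^2\,t^2-\frac1{60}\mathbb ES^3\,t^3+o(|t|^3)$.

*Proof.* *Part 1.* Let $\chi^2$ be the density of $S$, with $\chi\ge0$. Put $\operatorname{Ent}T=\mathbb E[T\log T]-\mathbb ET\log\mathbb ET$. The left side equals $\int\operatorname{Ent}[\chi(y-t\Theta)^2]\,dy$.

Wherever $\chi$ is differentiable, the integrand divided by $t^2$ tends to $\chi'(y)^2/6$. This follows from Taylor's formula if $\chi(y)>0$. If $\chi(y)=0$, it follows from $\chi'(y)=0$ and $\operatorname{Ent}T\le\sup T$.

The logarithmic Sobolev inequality on an interval [1] reads $\operatorname{Ent}[u(\Theta)^2]\le C\,\mathbb Eu'(\Theta)^2$. It bounds the quotient by $C\,\mathbb E\chi'(y-t\Theta)^2$, which converges in $L^1(dy)$. The generalized dominated convergence theorem gives the claim.

*Part 2.* The function $\phi=-\log p$ has bounded derivatives of orders one to four. The variable $e^A/(1+e^A)$ has density $2u$ on $[0,1]$, from which $\mathbb E\phi'(A)=0$, $\mathbb E\phi''(A)=1/2$ and $\mathbb E\phi'''(A)=-1/10$. Hence

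$$\Delta(z):=\mathbb E[\phi(A+z)-\phi(A)]=\frac{z^2}4-\frac{z^3}{60}+O\big(\min(|z|^3,z^4)\big).$$

Let $p_t$ be the density of $A+tS$ and let $D$ denote relative entropy. Then $\eta(t)=\mathbb E\Delta(tS)-D(p_t\|p)$, and it remains to show $D(p_t\|p)=o(|t|^3)$.

Let $\tilde p_t$ be the density of $A+tS$ given $|tS|\le1$. By convexity,

$$D(p_t\|p)\le D(\tilde p_t\|p)+\mathbb E[\Delta(tS);\,|tS|>1].$$

The last term is $o(|t|^3)$. Given $|tS|\le1$, the mean and second moment of $tS$ are both $O(t^2)$. So $\tilde p_t/p=1+O(t^2)$ uniformly, and $D(\tilde p_t\|p)\le\int(\tilde p_t/p-1)^2p=O(t^4)$. $\square$

## 4. Proofs of the Theorems

### Proof of Theorem 1

*Part 1.* Every element of $\mathcal G$ with variance one is a component. By Lemma 4 and polarization, the conditional covariance given $U$ of any vector from $\mathcal G$ is deterministic.

Let $W$ be a basis of $U\cap\mathcal X$. Complete it to a basis of $U$ by a vector $Y=R+N$, where the entries of $R$ lie in $\mathcal X$ and those of $N$ in $\mathcal G$. The entries of $N$ are linearly independent, so we may take its covariance to be the identity. The density $p_w$ of $Y$ given $W=w$ is smooth and positive. Differentiating twice gives the identity of Hatsell and Nolte [11],

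$$\nabla^2\log p_w(y)=\operatorname{Cov}(N|Y=y,W=w)-\mathrm{Id}.$$

The right side is constant. So $Y$ given $W$ is Gaussian with constant covariance. Dividing characteristic functions, the same holds for $R$ given $W$, possibly with a singular covariance.

If an entry $R_j$ were outside $U\cap\mathcal X$, then $(R_j,W)$ would have a density, and the conditional variance of $R_j$ would be positive. This contradicts the hypothesis on $\mathcal X$. So all entries of $R$, and hence of $N$, lie in $U$. This proves the decomposition of $U$, and that of $V$ is symmetric.

Finally, if $N'\in U\cap\mathcal G$ has variance one, Lemma 4 gives $\operatorname{Var}(N'|V)=1$. Thus $N'$ is uncorrelated with $V$, and the two Gaussian parts are independent.

*Parts 2 and 3.* Suppose $S\notin U\cup V$. Then Lemma 3 applies to each $g_i$ that is defined. In part 3, positivity or log-concavity passes from $\mathcal C$ to its subspaces.

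If one block lies in $\mathcal C$, Lemma 1 exhibits $I$ as a strictly increasing function of one parameter, which is impossible. So (2) holds. If $a\le0$, decreasing $x$ strictly lowers (2). Therefore $a>0$, and likewise $b>0$.

Along $(x,y)=(1+b\tau,1-a\tau)$ the logarithm in (2) is constant. So the concave function $g_1(1+b\tau)+g_2(1-a\tau)$ has a local minimum at $0$, and is constant near $0$. Both $g_1$ and $g_2$ are then affine near $1$. By Lemma 3, this leaves only a uniform $S$ with log-concave complement. In that case stationarity gives

$$1=a+b=g_1'(1)+g_2'(1)<1,$$

a contradiction.

For the last claim of part 2, suppose $S\in U$ and $V\not\subset\mathcal C$. We may take $R_1=0$, so that $a=0$ and $b=1$. Then (2) reads

$$I(U,V_y)=H(R_2+S/y\,|\,V_0)+\text{const}.$$

For $y<y'$, self-decomposability gives $S/y$ the law of $S/y'$ plus an independent variable. That variable has finite positive variance. By (E2), $I(U,V_y)$ is strictly decreasing in $y$, a contradiction. $\square$

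### Proofs of the Corollaries

If a component $S$ lies in $U$, then $U=\mathbb RS\oplus U_0$, so $S$ is a component of $U$. All hypotheses of Theorem 1 pass to the blocks, and Corollary 1 follows by induction.

In cases 1 and 2 of Corollary 2, let $\mathcal X$ and $\mathcal G$ be spanned by the non-Gaussian and the Gaussian sources. In case 2 all complements are log-concave. So in both cases each non-Gaussian source lies in $U$ or $V$, and $U\cap\mathcal X$ and $V\cap\mathcal X$ are spanned by disjoint sets of sources.

The proof of Theorem 1(1) uses conditional non-Gaussianity only for $W=U\cap\mathcal X$ and $W=V\cap\mathcal X$. Given such a $W$, any $R\in\mathcal X\setminus W$ is a translate of a nonzero combination of independent non-Gaussian sources. It is not Gaussian, by Cramér's theorem that independent summands of a Gaussian variable are Gaussian. So the conclusion of Theorem 1(1) holds, and $I(U,V)=0$.

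In case 3, let $S$ be a self-decomposable one-sided log-convex source, say $S\in U$. Then $V\subset\mathcal C$. Every splitting $(U',V')$ of $\mathcal C$ satisfies $I(\mathbb RS\oplus U',V')=I(U',V')$. So either $U_0=0$ and $I(U,V)=0$, or $(U_0,V)$ is a local minimum in $\mathcal C$ with the same value. After removing all such sources in turn, Theorem 1(1) applies with $\dim\mathcal X\le1$ and gives $I=0$. $\square$

### Proof of Theorem 2

Both constructions use widely separated modes to hold a direction in place, as in [15, 17].

*Part 1.* Let $K_1,K_2$ be independent and uniform on $\{0,1\}$ and $\{0,1/\sqrt3\}$ respectively, and put $K=(K_1,K_2,0)$. Let $Z=(X_1,X_2,N)=MK+\Gamma$, where $\Gamma$ is an independent standard Gaussian vector and $M$ is large. By Section 2, $(X_1,X_2)$ is conditionally non-Gaussian.

By scale invariance it suffices to consider matrices $B$ with unit rows $w_1,w_2,w_3$. Up to a constant, the mutual information of the three entries of $BZ$ is

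$$F_M(B)=\sum_iI(K,w_i\cdot Z)-\log|\det B|.$$

Put $F(B)=\sum_iH_0(w_i\cdot K)-\log|\det B|$. Then $F_M\le F$. If $B_M\to B$, then $B_MZ/M\to BK$, so lower semicontinuity gives $\liminf F_M(B_M)\ge F(B)$.

Let $B_0$ be the orthogonal matrix with rows $\sqrt{2/3}\,(u_i,1/\sqrt2)$, where $u_1=(1,0)$ and $u_{2,3}=(-1/2,\pm\sqrt3/2)$. Each $u_i\cdot(K_1,K_2)$ takes fewer than four values, while every other nearby direction gives four. Also $-\log|\det B|\ge0$, with equality only for orthogonal $B$.

So near $B_0$ we have $F(B)\ge F(B_0)$. Equality requires orthogonal rows proportional to $(u_i,c_i)$. Then $c_ic_j=1/2$ for $i\ne j$, which forces $B=B_0$.

Take a small closed ball $Q$ around $B_0$. For large $M$ we have $F_M>F_M(B_0)$ on $\partial Q$, since otherwise a subsequence would give a boundary point with $F\le F(B_0)$. Hence the continuous function $F_M$ has a local minimum inside $Q$. Near $B_0$, every row involves both $N$ and $(X_1,X_2)$.

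*Part 2.* Say that a continuous function *traps* on a compact region $Q$ if its minimum over $Q$ is smaller than its minimum over $\partial Q$. It then has a local minimum inside $Q$. The property is stable under small uniform perturbations. We fix three parameters $\epsilon,n,M$ in turn.

*Step 1.* Center $S$ and choose its sign so that $\mathbb ES^3<0$. By Lemma 5(2), for small $\delta>0$ the chord of $u\mapsto\eta(\sqrt u)$ over $[\delta^2,9\delta^2]$ has a positive slope $\gamma/2$ and lies strictly above the graph at $4\delta^2$. So $\eta(t)-\gamma t^2/2$ traps on $[\delta,3\delta]$. Consequently

$$\Lambda(t,\sigma)=\eta(t)+\frac{\sigma^2}{2\gamma}-t\sigma=\eta(t)-\frac{\gamma t^2}2+\frac{(\sigma-\gamma t)^2}{2\gamma}$$

traps on $Q=\{\delta\le t\le3\delta,\ |\sigma-\gamma t|\le\gamma\delta/2\}$. Both $t$ and $\sigma$ are positive on $Q$.

*Step 2.* For $0<\epsilon<1$, put $w^2=12/(\gamma\epsilon\mathcal F(S))$ and

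$$L_\epsilon(t,s)=\epsilon\eta(t)+(1-\epsilon)H(S-sw\Theta)+\epsilon H(S-sA)-H(S)-\log(1+ts).$$

By Lemma 5(1) and (E1), $\epsilon^{-1}L_\epsilon(t,\epsilon\sigma)\to\Lambda(t,\sigma)$ uniformly on $Q$ as $\epsilon\to0$. Fix $\epsilon$ so that $L_\epsilon$ traps on $Q'=\{(t,\epsilon\sigma):(t,\sigma)\in Q\}$.

*Step 3.* Define $(X_0,K)$, independent of $S$, as follows. With probability $\epsilon$ it equals $(A,0)$. Otherwise $X_0$ is uniform on $[0,nw]$ and $K=\lceil X_0/w\rceil$. Put

$$L(t,s)=H(X_0+tS)+H(S-sX_0|K)-\log(1+ts).$$

The middle term equals $(1-\epsilon)H(S-sw\Theta)+\epsilon H(S-sA)$. With $E=\mathbf 1_{\{K=0\}}$, the first term equals

$$\epsilon H(A+tS)+(1-\epsilon)\Big[\log(nw)+H\Big(\Theta+\frac{tS}{nw}\Big)\Big]+I(E,X_0+tS).$$

As $n\to\infty$, the entropy in brackets tends to $0$ by (E1). The test $|X_0+tS|\le\sqrt n$ recovers $E$ with vanishing error, so the last term tends to $H_0(E)$ by Fano's inequality. Both limits are uniform on $Q'$. Thus $L$ minus a constant tends uniformly to $L_\epsilon$. Fix $n$ so that $L$ traps on $Q'$.

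*Step 4.* Let $\xi$ be a fair sign and $G$ a standard Gaussian variable, independent of each other and of everything else. Put $X_1=M^2\xi+MK+G$. The vector $X=(X_0,X_1)$ is admissible. The splittings

$$U=\mathbb R\,(X_0+\alpha M^{-2}X_1+tS),\qquad V=\operatorname{span}(X_1-\beta X_0,\ S-sX_0)$$

form a full coordinate chart $(t,s,\alpha,\beta)$ for splittings with $\dim U=1$. The determinant in (1) is $1+ts+\alpha\beta M^{-2}$.

Let $M\to\infty$, with the parameters in $Q'\times[-1,1]^2$. By (E1), the entropy of the generator of $U$ tends uniformly to $H(X_0+\alpha\xi+tS)$. The pair $(\xi,K)$ can be recovered from $X_1-\beta X_0$ with uniformly vanishing error. So the entropy of the generators of $V$ tends uniformly to $H(G-\beta X_0,S-sX_0|K)+H_0(\xi,K)$. Hence $I(U,V)$ minus a constant tends uniformly to

$$F=H(X_0+\alpha\xi+tS)+H(G-\beta X_0,\,S-sX_0|K)-\log(1+ts).$$

Given $(S-sX_0,K)$, the variable $X_0$ has a density. So (E2) and the chain rule give $F\ge L(t,s)+H(G)$, with equality exactly when $\alpha=\beta=0$. Therefore $F$ traps on $Q'\times[-1,1]^2$, and so does $I(U,V)$ for large $M$.

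At the resulting local minimum, $S\notin U$ because the generator of $U$ involves $X_0$. Also $S\notin V$, because $s\ne0$. $\square$

## 5. Discussion

With $d=2$, Corollary 2 gives a new proof of the theorem of [13] for $X$ of finite entropy, and shows that its Gaussian variable can be replaced by an exponential one. The argument in [13] treats $t\mapsto\operatorname{mmse}(N|X+tN)$ as monotone for $t>0$. This fails when $X$ consists of two narrow peaks, and Lemma 4 does not need it.

The gamma family shows how the answer depends on the law of the component. Shapes $k\le1$ are never cut. Every shape $k>2$ is cut for a suitable $X$, by Theorem 2. Yet the Gaussian limit of the family is protected by Theorem 1(1). We have not decided the range $1<k\le2$, nor the case of the Laplace law.

Lemma 2 may be useful outside ICA. If $Q$ is the quantile function of $R$, it reads

$$H(S+R)=-1-\int_0^1\mathbb E\log\int_0^\tau f\big(S+Q(\tau)-Q(\tau')\big)\,d\tau'\,d\tau .$$

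For $f$ log-convex on $(0,\infty)$, the Hölder argument of Lemma 3 shows that this is concave in $Q$. So on the line, the concavity of entropy along optimal transport, due to McCann [14], survives convolution with such a density.
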